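# Sluice: The Price of Rank-Only Calibration in Single-Needle Context Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gold Panning (Byerly & Khashabi, 2025) finds a relevant document by repeatedly moving promising documents to diagnostic context positions. Its experiments suggest that a ranking of the positions is almost as useful as their exact detection rates. We determine how far this holds in that paper's model, with independent citations, one relevant document among $N$, bounded log-likelihood ratios and constant success probability. Suppose that a fully calibrated policy can succeed within $T$ rounds, but that we know only $T$, the ranking, and each position's KL drift up to a factor $A\le\infty$. Let $D=\min\{A,\log N,\log T\}$. For large $N$, we give a policy, Sluice, that succeeds in $O(T\log(2+D))$ rounds. When $D$ and $T/\log N$ exceed absolute constants, we prove that every policy needs $\Omega(T\log D)$ rounds in the worst case. The worst-case price of knowing only the ranking is therefore $\Theta(\log\log N)$. The original algorithm has no such guarantee. On an explicit profile, with the correct ranking, $A=6$ and ties broken by index, it succeeds with probability at most $10/N$ however long it runs.

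## 1. Introduction

A language model notices a relevant document more reliably in some context positions than in others. Byerly and Khashabi (2025) turn this into a search method. They measure each position's true and false positive rates, keep a Bayesian belief for each document, and give the best positions to the documents with the highest beliefs. Their policy, GP-Belief, keeps much of its advantage when the rates are perturbed or taken from another task. They infer that a coarse ordering of the positions suffices.

This matters because an ordering is more likely than a table of rates to survive a change of task. Their theory, however, assumes exact rates. The missing rates also cannot simply be estimated during the search. Only the relevant document carries information about true positive rates, and that is the document we are trying to find.

We ask how many extra rounds the best policy needs when the ranking is right but the rates are inaccurate or absent. The benchmark is the best fully calibrated policy for the same profile.

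**Contributions.** We assume one relevant document, independent citations, large $N$, and a regularity condition implied by bounded log-likelihood ratios (§2.2). The quantities $T$, $A$ and $D$ are as in the abstract.

1. **Lower bound:** Once $D$ and $T/\log N$ are large, every adaptive policy loses a factor $\Omega(\log D)$ in the worst case, even if it knows all false positive rates (Theorem 3.1).
2. **Matching policy:** Given $T$, Sluice loses only $O(\log(2+D))$. It needs no false positive rates (Theorem 3.3).
3. **Counterexample:** With the correct ranking and one overestimated rate, GP-Belief can remain within a factor 10 of random guessing forever (Proposition 4.1).

## 2. The Sluice Framework

### 2.1 Overview and Algorithm

Sluice groups the documents into pairs. The pair containing the relevant document is the only one whose members are cited at different rates in the same position (§2.3).

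Pairs climb through tiers of shrinking size and can be promoted in two ways (§2.4). A *scan* keeps a pair at one position and tests for a difference. A *watch* guesses the strength of a position (§2.5) and keeps a pair there for as long as the data support that guess. A pair that has been watched long enough is promoted. No beliefs are computed.

> **Algorithm 1: Sluice**
>
> **Input:** ranked positions, $\kappa$, $T$, $A$, and estimates $\hat\mu$ if $A<\infty$.
>
> 1. Pair the documents at random, omitting one if $N$ is odd. Put all pairs in tier 0.
> 2. For steps $1,\dots,\lceil C_1\Lambda\kappa T\rceil$:
>    - on an odd step, advance all scans;
>    - on a step congruent to $2^{i+1}$ modulo $2^{i+2}$, serve the watches of tier $i$, if any;
>    - promote every pair that meets a promotion rule.
> 3. If a pair has reached the final tier, compare each member with a third document at position 1 for $\lceil\kappa T\rceil$ steps, and return the member with the larger $\hat H$. Otherwise return any document.

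Here $C_1$ is an absolute constant, $\hat H$ is the statistic of §2.3, and $\Lambda$ bounds the number of guesses per position.

### 2.2 Documents, Positions, and Rankings

The relevant document $\theta$ is uniform on $\{1,\dots,N\}$. In round $t$ a policy chooses a permutation $\sigma_t$, possibly adaptively and at random, and puts document $d$ at position $\sigma_t(d)$. Position $j$ cites its document with probability $p_j=\mathrm{TPR}_j$ if that document is $\theta$, and with probability $q_j=\mathrm{FPR}_j$ otherwise. All citations are fresh independent draws.

For a profile $(p_j,q_j)_{j\le N}$, let $T^*$ be the least number of rounds in which some policy, designed for that profile, returns $\theta$ with probability at least $2/3$.

Logarithms are natural unless a base is shown. Let $\mu_j=D_{\rm KL}(\mathrm{Ber}(p_j)\,\|\,\mathrm{Ber}(q_j))$ be the drift of position $j$. The Hellinger distance $H$ and the chi-square divergence $\chi_j$ are given by
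$$H(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad \chi_j=\frac{(p_j-q_j)^2}{q_j(1-q_j)},$$
with $\chi_j=0$ if $p_j=q_j$. Writing $H_j=H(p_j,q_j)$, we have the standard inequalities $(p_j-q_j)^2\le H_j^2\le\mu_j\le\chi_j$ and $H_j^2\le2$.

**Definition 2.1 (Ranked Profile).** For $\kappa\ge1$, a profile is *$\kappa$-ranked* if there are $w_1\ge\dots\ge w_N\ge0$ with $w_j\le H_j^2$ and $\chi_j\le\kappa w_j$ for all $j$.

The policy is not told $w$. The definition covers both orderings used by Byerly and Khashabi.

- **Drift order.** Suppose that positions are sorted by $\mu_j$ and all log-likelihood ratios lie in $[-\ell,\ell]$, as their Theorem 3.1 assumes. Then $\chi_j\le4e^\ell H_j^2$, so we may take $w_j=\mu_j/(4e^\ell)$ and $\kappa=16e^{2\ell}$.
- **Youden order.** Suppose that positions are sorted by $|p_j-q_j|$ and all $q_j\in[\eta,1-\eta]$. We may take $w_j=(p_j-q_j)^2$ and $\kappa=1/(\eta(1-\eta))$.

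**Definition 2.2 (Calibration Class).** The class $\mathcal C(\kappa,T,A,\hat\mu)$ consists of the $\kappa$-ranked profiles with $T^*\le T$ and $\hat\mu_j/A\le\mu_j\le A\hat\mu_j$ for all $j$. When $A=\infty$, the last condition is dropped.

### 2.3 Paired Comparisons

A *step* consists of two rounds. In one step we can compare any set of pairs at distinct positions: the first members occupy these positions in the first round, and the second members in the second. Other documents are placed arbitrarily and ignored.

After $t$ comparisons of a pair at position $j$, let $\hat H$ be the Hellinger distance between its two citation frequencies. The true distance $H$ is $H_j$ for the *relevant pair*, which contains $\theta$. It is $0$ for every other pair, and we call those pairs *null*. For $\varepsilon>0$,
$$\Pr(|\hat H-H|\ge\varepsilon)\le4e^{-t\varepsilon^2/4}.\tag{1}$$
Indeed, the Chernoff bound and $H^2\le D_{\rm KL}$ show that each frequency is at Hellinger distance at least $\varepsilon/2$ from its mean with probability at most $2e^{-t\varepsilon^2/4}$. The triangle inequality gives (1).

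### 2.4 Tiers, Scans, and Watches

Set
$$U=\kappa T,\quad K=2^{40},\quad K_i=K^{(13/12)^i},\quad u_i=\frac{K^{12}U}{K_i^6},\quad m_0=N,\quad m_{i+1}=\lfloor m_i/K_i\rfloor.$$
These constants are chosen for the proof and are not practical.

Let $I$ be the last index with $m_I\ge1$. Tier $i\le I$ has one slot for each position in $(m_{i+1},m_i]$. The final tier $I+1$ has a single slot. A promoted pair leaves its tier and takes the first never-used slot of the next tier. If there is none, the pair is discarded.

**Scans.** On each odd step, every pair in a tier $i\le I$ is compared at the position of its slot. It is promoted after its $t$-th such comparison in this tier if $t$ is a multiple of $\lceil U/K_i\rceil$, $t\le K_iU$, and $t\hat H^2\ge20\log K_i$.

**Watches.** Each position $j\le m_i$ has a set $\Gamma_{ij}$ of guesses. When a pair enters tier $i\le I$, it opens an independent $\mathrm{Poisson}(K_iu_i\gamma/m_i)$ number of watches for each $j\le m_i$ and $\gamma\in\Gamma_{ij}$.

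A watch runs trials $k=1,2,\dots$, where trial $k$ uses $\lceil32k(\log K_i)/\gamma\rceil$ fresh comparisons at position $j$. The watch closes at the first trial with $\hat H<\sqrt\gamma/2$, or when its pair leaves the tier.

On a step of tier $i$, we *serve* a maximal set of its open watches with distinct pairs and distinct positions, giving each one comparison. A pair is promoted once it has been served $B_i=\lceil K_i^4\Lambda u_i\rceil$ times in the tier.

### 2.5 Guessing Position Strength

Let $h=1+\log\min\{N,8K^6U\}$. Consider the grids
$$\Big\{2^{-k}\frac{m_i}{ju_i}:0\le k\le\lceil\log_2(4h)\rceil\Big\}\quad\text{and}\quad\Big\{2^{-k}A\hat\mu_j:0\le k\le\lceil\log_2(\kappa A^2)\rceil\Big\}.$$
The first uses only the ranking. The second uses the estimates and is available when $A<\infty$. We take the grid with fewer values of $k$, call that number $\Lambda$, and let $\Gamma_{ij}$ be the part of the grid in $(0,2]$. Then $\Lambda=O_\kappa(\log(2+D))$.

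## 3. Theoretical Properties

Throughout, $D=\min\{A,\log N,\log T\}$. The proofs are in Appendix A.

### 3.1 A Ranking Cannot Replace Calibration

**Theorem 3.1 (Lower Bound).** There are absolute constants $c,C,D_0>0$ with the following property. If $T\ge C\log N$ and $D\ge D_0$, there is a vector $\hat\mu$ such that every policy using at most $cT\log D$ rounds succeeds with probability at most $0.1$ on some profile in $\mathcal C(4,T,A,\hat\mu)$. The profile can be taken to have all $q_j=1/2$ and $5/8\ge p_1\ge\dots\ge p_N\ge1/2$.

The restriction on $T$ is mild, since for large $N$ the class is empty unless $T=\Omega(\log N)$ (Proposition 3.4). The main tool is the following inequality.

**Lemma 3.2 (Separate Scales Need Separate Samples).** Fair $\pm1$ coins are observed one at a time over a finite horizon, with each decision to observe made from the past. Let $\tau$ be their number, $X$ their sum, and $L(\lambda)=e^{\lambda X}/(\cosh\lambda)^\tau$. Suppose that $\lambda_1,\dots,\lambda_r\in(0,1/4]$ satisfy $\lambda_{k+1}\le\lambda_k/4$. Let $F_k$ be the event that the running value of $L(\lambda_k)$ ever reaches 3. Then
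$$\sum_{k=1}^r\frac{\Pr(F_k)}{\lambda_k^2}\le27\,\mathbb E\tau.$$

**Interpretation.** Evidence for a bias $\lambda$ costs about $\lambda^{-2}$ samples. The lemma says that these costs add across scales, however the sampling adapts. Our hard profiles spread a fixed amount of signal over about $s$ hidden blocks of positions. The ranking is the same for all $\Theta(\log D)$ possible values of $s$, so a policy must pay for each value separately.

### 3.2 A Matching Upper Bound

**Theorem 3.3 (Round Complexity of Sluice).** There is an absolute $N_0$ such that the following holds for all $N\ge N_0$, $\kappa,T\ge1$, $A\in[1,\infty]$ and $\hat\mu$. On every profile in $\mathcal C(\kappa,T,A,\hat\mu)$, Sluice returns $\theta$ with probability at least $0.9$ using $O_\kappa(T\log(2+D))$ rounds.

The proof first extracts what $T^*\le T$ says about the profile. Write $W(m)=\sum_{j\le m}w_j$. Call a tier $i\le I$ *rich* if $W(m_i)\ge N/(UK_i^6)$, and *lean* otherwise.

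**Proposition 3.4 (What Calibrated Success Requires).** If $N\ge N_0$ and a $\kappa$-ranked profile has $T^*\le T$, then
$$Uw_1\ge\log N-1\qquad\text{and}\qquad\sum_{i\text{ lean}}\frac{\log K_i}{w_{m_i}}\le52U.$$

**Interpretation.** Scans carry the relevant pair through all lean tiers in total time $O(U)$. In a rich tier, the signal may be spread unevenly over the top positions, and watches find it at a cost proportional to the number of guesses. Sluice does not need to know which tiers are rich.

For fixed $\kappa\ge4$, and in the range of Theorem 3.1, the two theorems give the worst-case price of imperfect calibration as
$$\Theta\big(\min\{\log A,\ \log\log N,\ \log\log T\}\big).$$
With the ranking alone and $T\ge N^{\Omega(1)}$, the price is $\Theta(\log\log N)$. Knowing every drift within a factor $\log N$ does not improve this order.

## 4. GP-Belief Under Miscalibration

GP-Belief starts all beliefs at $1/2$ and updates each by Bayes' rule with the supplied rates. It matches documents to positions in sorted order and finally returns the document with the highest belief. We break ties by document index.

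**Proposition 4.1 (A Correct Ranking Does Not Protect GP-Belief).** Let $(p_1,q_1)=(0.45,0.25)$, and let $p_j=q_j=0.25$ for $j>1$. Supply GP-Belief with these rates, except that $p_1$ is reported as $0.75$. After any fixed number of rounds, it returns $\theta$ with probability at most $10/N$. The supplied drifts are correct within a factor 6, and for large $N$ Sluice succeeds with them in $O(N)$ rounds with probability at least $0.9$.

**Interpretation.** The overestimate makes even the relevant document's log-odds drift downward. That document holds the best position only a constant factor longer than a distractor does, and it never locks in. This is consistent with the original theorems, which assume exact rates. It shows that the robustness seen in the experiments is not a worst-case property.

## 5. Related Work

**Active search.** The detector model and the idea of keeping flagged documents at strong positions are due to Byerly and Khashabi (2025). Anomaly search has been studied with identical cells (Cohen & Zhao, 2015), heterogeneous cells (Huang et al., 2019) and unknown parameters (Hemo et al., 2020). Those optimality results let the error tend to zero for a fixed number of cells. Here the error is constant, $N$ grows, and the unknown parameters belong to the detectors.

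**Adapting to an unknown scale.** The closest work concerns finding a biased coin. Chandrasekaran and Karp (2014) use sequential tests to dismiss ordinary coins cheaply. Jamieson et al. (2016) handle unknown parameters with a geometric grid of guesses, at a logarithmic overhead. Their lower bounds for unknown parameters apply to fixed-sample strategies. Luby et al. (1993) prove a tight logarithmic price for restarting an algorithm whose running-time distribution is unknown. Our watches borrow the sequential tests and the grids, and we schedule them by the classical greedy argument for open shops (Bárány & Fiala, 1982). A different iterated logarithm arises when one must decide when to stop under an unknown gap (Farrell, 1964; see also Aronow et al., 2026). Our lower bound holds with a known horizon.

**Testing under order constraints.** Wei et al. (2019) show that detecting an unknown monotone Gaussian mean in dimension $N$ requires squared norm of order $\sqrt{\log N}$. We take the use of geometric blocks with a sparse random prior from that literature. Its designs are fixed, whereas Lemma 3.2 controls adaptive ones.

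## 6. Conclusion

For one relevant document and regular, independent detectors, a ranking of the positions replaces full calibration at a worst-case cost of $\Theta(\log\log N)$. Drifts accurate to a large factor $A\le\log N$ reduce the cost to $\Theta(\log A)$. Inserting the estimates into GP-Belief does not achieve these rates. We leave open several relevant documents, dependent citations, and practical constants.

## Impact Statement

This work is theoretical. Its guarantees concern the stated detector model and have not been tested on language models.

## Appendix A. Proofs

**Setup and notation.** Let $Q$ be the law of the transcript when no document is relevant. Write $\operatorname{avg}_d$ for the average over documents. Let $\psi(\lambda)=\log\cosh\lambda$, so that $\lambda^2/4\le\psi(\lambda)\le\lambda^2/2$ on $[0,1]$.

### A.1 Proof of Lemma 3.2 (Separate Scales)

We first show that, at any moment, at most three of the values $L(\lambda_k)$ lie in $(3/2,3)$. Let $\lambda$ be the largest scale with $L(\lambda)>1$, if there is one. Then $X>\tau\lambda/4$. Every smaller scale $\lambda'$ satisfies
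$$\tau\psi(\lambda')\le\tau\lambda'\lambda/8<\lambda'X/2,$$
so $\lambda'X/2<\log L(\lambda')\le\lambda'X$. If $L(\lambda')\in(3/2,3)$, then $\lambda'X\in(\log\frac32,\,2\log3)$. The endpoints have ratio less than 16, so at most two smaller scales qualify.

Now let $\phi(x)=(x-2)_+^2$, and stop $L(\lambda_k)$ when it reaches 3. An observation multiplies the current value $x<3$ by $1\pm\tanh\lambda_k$, with equal probabilities. If $x\le3/2$, then $\phi$ stays zero. Otherwise its expected increase is at most $x^2\tanh^2\lambda_k\le9\lambda_k^2$, because $\phi'$ is 2-Lipschitz. Since $\phi$ starts at zero and ends at least 1 on $F_k$,
$$\Pr(F_k)\le9\lambda_k^2\;\mathbb E\,\#\{\text{observations made while }L(\lambda_k)\in(3/2,3)\}.$$
Divide by $\lambda_k^2$ and sum over $k$. Each observation is counted at most three times. ∎

### A.2 Proof of Theorem 3.1 (Lower Bound)

The constant $C$ is fixed in Step 2, and $D_0$ is then taken sufficiently large. Put
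$$T_0=T/C,\quad Z=\min\{\sqrt N,T_0\},\quad n=\lfloor D^{1/5}\rfloor,\quad r=\lfloor\tfrac14\log_{16}n\rfloor,\quad\mathcal S=\{16,16^2,\dots,16^r\}.$$
Then $Z\ge\log N$, $n^5\le\min\{A,2\log Z\}$ and $r=\Theta(\log D)$. Every $s\in\mathcal S$ is at most $n^{1/4}$.

**Step 1: The profiles.** Say that a position has *signal* $\lambda$ if $q_j=1/2$ and $p_j=(1+\tanh\lambda)/2$. Divide the first positions into consecutive blocks $0,1,\dots,n$ of sizes
$$b_0=\lceil N/Z^2\rceil\le2N/Z^2,\qquad b_g=n^{4(g-1)}\lceil N/\sqrt Z\rceil\quad(g\ge1).$$
Since $n^{4n}=Z^{o(1)}$ as $D\to\infty$, their total size is at most $NZ^{-1/4}$. All later positions have signal 0. Block 0 has signal $\lambda_0$, where $\lambda_0^2=Z/(16T_0)\le1/16$.

Draw $s$ uniformly from $\mathcal S$, and *boost* each block $g\ge1$ independently with probability $\pi_s=s/n$. Block $g$ has signal $\lambda_{g,s}$ if it is boosted and $\beta_g$ otherwise, where
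$$\lambda_{g,s}^2=\frac N{sT_0b_g},\qquad\beta_g^2=\frac N{n^4T_0b_g}.$$
We have $\lambda_{g+1,s}\le\beta_g\le\lambda_{g,s}$ and $\lambda_{1,s}^2\le\sqrt Z/(16T_0)\le\lambda_0^2$. So every draw has nonincreasing signals of size at most $1/4$. It is 4-ranked by the Youden example in §2.2.

A signal $\lambda\le1/4$ has drift in $[\lambda^2/4,\lambda^2]$, by Pinsker's inequality and $\mu_j\le\chi_j$. Let $\hat\mu_j$ be the square of the unboosted signal at $j$. Then $\hat\mu_j/4\le\mu_j\le n^4\hat\mu_j$, so every draw is within a factor $A$ of $\hat\mu$.

**Step 2: If at least $s/2$ blocks are boosted, then $T^*\le T$.** A calibrated policy picks $s/2$ boosted blocks and divides the documents into queues, one for each position in those blocks. A queue in block $g$, whose signal is $\lambda=\lambda_{g,s}$, needs at most
$$\lceil2N/(sb_g)\rceil\le4T_0\lambda^2$$
documents. Here we used $T_0\lambda^2=N/(sb_g)\ge Z^{1/4}/s\ge\log Z$.

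Each position tests its documents in turn. It rejects a document when its likelihood ratio falls to $1/100$ or below, and accepts it when the ratio reaches $100Z^2$. By the maximal inequality for nonnegative martingales, $\theta$ is rejected with probability at most $0.01$. By the same inequality, the expected number of accepted distractors is at most $b_0/100$. So fewer than $b_0$ are accepted with probability at least $0.99$.

The log-likelihood increments are bounded by 1. Their mean is at most $-\lambda^2/4$ for a distractor and at least $\lambda^2/4$ for $\theta$. By Wald's identity, a test has expected length $O(\lambda^{-2})$ for a distractor and $O(\lambda^{-2}\log Z)$ for $\theta$. By Markov's inequality, the test of $\theta$ is therefore complete within $O(T_0)$ rounds with probability at least $0.99$.

At that time, put the accepted documents, if there are at most $b_0$, in block 0 for $O(\lambda_0^{-2}\log N)=O(T_0)$ rounds. Return the most cited one. Hoeffding's inequality and a union bound make the error of this phase at most $0.01$.

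The policy succeeds with probability at least $0.96$ in $O(T_0)$ rounds. The implied constant is absolute, and we take it as $C$.

**Step 3: Other policies learn little.** Fix a policy with $\rho T_0$ rounds, where $\rho\le10^{-5}r$. By conditioning on its random seed, assume that it is deterministic.

Code citations as $\pm1$. Let $\tau_{d,g}$, $X_{d,g}$ and $L_{d,g}(\lambda)$ be the quantities of Lemma 3.2 for the observations of document $d$ in block $g$. Expectations in this step are under $Q$. We have
$$\operatorname{avg}_d\tau_{d,g}=\rho T_0b_g/N,\qquad\mathbb EX_{d,g}=0,\qquad\mathbb EX_{d,g}^2=\mathbb E\tau_{d,g}.\tag2$$

Let $P_{d,s}$ be the law of the transcript given $\theta=d$ and $s$, averaged over the boosts. Then
$$\frac{dP_{d,s}}{dQ}=L_{d,0}(\lambda_0)\prod_{g=1}^n\big[(1-\pi_s)L_{d,g}(\beta_g)+\pi_sL_{d,g}(\lambda_{g,s})\big].$$
Each bracket is at least $\min\{1,L_{d,g}(\beta_g)\}\,[1-\pi_s+\pi_sL_{d,g}(\lambda_{g,s})]$. Hence $D_{\rm KL}(Q\|P_{d,s})$ is bounded by the sum of three contributions.

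*Block 0.* By (2),
$$\operatorname{avg}_d\mathbb E[-\log L_{d,0}(\lambda_0)]\le\frac{\lambda_0^2\rho T_0b_0}{2N}\le\frac\rho Z.$$

*Unboosted signals.* We have $\mathbb E(-\log L_{d,g}(\beta_g))_+\le\beta_g\sqrt{\mathbb E\tau_{d,g}}+\beta_g^2\,\mathbb E\tau_{d,g}$. By (2) and Jensen's inequality, averaging over $d$ and summing over $g$ gives at most $\sqrt\rho/n+\rho/n^3$.

*Boosted signals.* Let $F_{d,g,s}$ be the event that $L_{d,g}(\lambda_{g,s})$ ever reaches 3. Let $Y\in[0,3)$ be its final value off that event, and zero on it. The ratio is below 4 when it first reaches 3, so optional stopping gives $1-\mathbb EY\le4Q(F_{d,g,s})$. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we get
$$\mathbb E\big[-\log(1-\pi_s+\pi_sL_{d,g}(\lambda_{g,s}))\big]\le\mathbb E\big[-\log(1+\pi_s(Y-1))\big]\le4\pi_sQ(F_{d,g,s})+4\pi_s^2.$$
For fixed $g$, consecutive scales $\lambda_{g,s}$ have ratio 4, and $\pi_s=N/(nT_0b_g\lambda_{g,s}^2)$. Lemma 3.2 and (2) therefore give
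$$\operatorname{avg}_d\sum_{s\in\mathcal S}\pi_sQ(F_{d,g,s})\le\frac{27\rho}n.$$

Summing over blocks and averaging over $s$, we obtain, for large $D_0$,
$$\operatorname{avg}_{d,s}D_{\rm KL}(Q\|P_{d,s})\le\frac{108\rho}r+\frac4{\sqrt n}+\frac{\sqrt\rho}n+\frac\rho{n^3}+\frac\rho Z\le0.002.$$

**Step 4: Conclusion.** We have $\operatorname{avg}_dQ(\text{output}=d)=1/N$. By Pinsker's and Jensen's inequalities, the success probability on the random profile is at most $1/N+\sqrt{0.001}\le0.05$. This holds for every seed, and hence for randomized policies.

By Chebyshev's inequality, fewer than $s/2$ blocks are boosted with probability at most $4/s\le1/4$. So, by Steps 1 and 2, the profile lies in $\mathcal C(4,T,A,\hat\mu)$ with probability at least $3/4$. On some such profile the success probability is at most $0.05/0.75<0.1$. Finally, $10^{-5}rT_0\ge cT\log D$ for an absolute $c>0$. ∎

### A.3 Proof of Proposition 3.4 (Calibrated Success)

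Since $\prod_{k<i}K_k=(K_i/K)^{12}$, for $0\le i\le I$ we have
$$m_i\le N(K/K_i)^{12},\qquad2^iK\le K_i\le KN^{1/12}.\tag3$$
In particular, $\sum_i1/K_i\le2/K$ and $I=O(\log\log N)$.

Fix a deterministic $T^*$-round policy with success probability at least $2/3$. Let $P_d$ be the law of its transcript given $\theta=d$. Charge document $d$ the amount $\kappa w_{\sigma_t(d)}$ in round $t$, and let $S_t$ be its total charge through round $t$. This total is known before round $t$ is observed. So, for $y\ge0$, the last time $\tau\le T^*$ with $S_\tau\le y$ is a stopping time.

Let $L_t$ be the likelihood ratio of $P_d$ to $Q$ after $t$ rounds. Under $Q$, a round at position $j$ multiplies $L_t^2$ by $1+\chi_j\le e^{\kappa w_j}$ in conditional expectation. Thus $L_t^2e^{-S_t}$ is a supermartingale, and $\mathbb E_QL_\tau^2\le e^y$. If each event $E_d$ is determined at the stopping time of document $d$, then Cauchy–Schwarz gives
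$$\operatorname{avg}_dP_d(E_d)\le\big(e^y\operatorname{avg}_dQ(E_d)\big)^{1/2}.\tag4$$

**First inequality.** Take $y=Uw_1$, so that $\tau=T^*$, and let $E_d=\{\text{output}=d\}$. Then (4) gives $4/9\le e^y/N$, so $y\ge\log N-1$.

**Second inequality.** Fix a lean tier $i$ and take $y=\log K_i$. Let $Y_d$ be the charge that $d$ receives from positions $j\le m_i$ through round $\min\{\tau+1,T^*\}$. It is determined at time $\tau$, and
$$\sum_dY_d\le UW(m_i)<NK_i^{-6}.$$
Let $E_d=\{Y_d>1\}\cup\{\tau=T^*\text{ and output}=d\}$. Then $\operatorname{avg}_dQ(E_d)\le K_i^{-6}+1/N$. By (3) and (4), for large $N$,
$$\operatorname{avg}_dP_d(E_d)\le(K^{-5}+KN^{-11/12})^{1/2}\le1/6.$$

So with probability at least $1/2$, the policy is correct and $E_\theta$ fails. On this event, the charge of $\theta$ exceeds $y$ at round $\tau+1\le T^*$, and $Y_\theta\le1$.

Interpolate that charge linearly between rounds. While it crosses the interval $(12y/13,y)$, at most 1 of the increase comes from positions $j\le m_i$. The rest accrues at speed at most $\kappa w_{m_i}$. Since $y\ge26$, the crossing takes time at least $y/(26\kappa w_{m_i})$.

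These intervals are disjoint for different $i$. Taking expectations and summing over lean tiers gives
$$T\ge\sum_{i\text{ lean}}\frac{\log K_i}{52\,\kappa w_{m_i}}.\qquad∎$$

### A.4 Proof of Theorem 3.3 (Round Complexity)

**Step 1: Rich tiers have enough valid guesses.** We claim that in a rich tier one can choose guesses $\gamma_j\in\Gamma_{ij}$, at some of the positions $j\le m_i$, such that
$$\gamma_j\le w_j,\qquad\sum_j\gamma_j\ge\frac{m_i}{4u_i}.\tag5$$
Write $m=m_i$ and $u=u_i$. Richness and (3) give $W(m)\ge m/u$. Since $w_j\le2$, this also gives $u\ge1/2$.

For the second grid, $\hat\mu_j/(\kappa A)\le w_j\le A\hat\mu_j$. Each positive $w_j$ therefore has a guess in $[w_j/2,w_j]$, which proves (5).

For the first grid, put $v_j=\min\{w_j,m/(ju)\}$. Then $\sum_{j\le m}v_j\ge m/u$. Indeed, either $v_j=w_j$ for all $j\le m$, or some $k\le m$ has $w_k>m/(ku)$. In the latter case $v_j\ge m/(ku)$ for all $j\le k$.

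Discard the positions $j<m/(8u)$, which contribute at most $m/(4u)$ to this sum. The others satisfy $\sum1/j\le1+\log\min\{m,8u\}\le h$. Among them, discard those with $v_j<m/(4hju)$, which loses at most another $m/(4u)$. Each remaining $v_j$ lies within the range of the grid and is at most 2, so it has a guess in $[v_j/2,v_j]$. These $v_j$ sum to at least $m/(2u)$, which proves (5).

**Step 2: Independence.** Assume that $\theta$ was not omitted from the pairing, and imagine running the tiers forever. No tier affects an earlier one. Fix $i\le I$, and condition on $\theta$, the pairing, and all randomness in earlier tiers. This determines which pair enters each slot of tier $i$, and when.

Now draw in advance, independently for each occupied slot, its scan outcomes, its watches, and the outcomes of each watch. Define a watch's *length* as the number of comparisons it would use if served until a trial closes it.

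By (1), the statistic in trial $k$ differs from its true value by at least $\sqrt\gamma/2$ with probability at most $4K_i^{-2k}\le K_i^{-k}$. A null pair's watch therefore has expected length at most
$$\sum_{k\ge1}\frac{33k\log K_i}\gamma K_i^{-(k-1)}\le\frac{K_i}\gamma.$$
There are at most $m_i$ slots, and at most $\Lambda$ guesses per position. So the total length of null watches at any one position has expectation at most
$$\Lambda K_i^2u_i\le B_i/K_i^2.\tag6$$

**Step 3: The next tier has room.** A null scan is checked at most $K_i^2$ times. By (1), each check promotes it with probability at most $4K_i^{-5}$. Scans thus promote at most $m_i/K_i^2$ null pairs in expectation. By (6), watches also promote at most $m_i/K_i^2$, since each such promotion uses $B_i$ comparisons.

The next tier has at least $m_i/(4K_i)$ slots. By Markov's inequality, null pairs use all of them with probability at most $8/K_i$.

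**Step 4: Leaving a lean tier.** Suppose that the relevant pair enters a lean tier $i$. The position $j$ of its slot has $H_j^2\ge w_{m_i}$. Let $t$ be the first multiple of $\lceil U/K_i\rceil$ that is at least $80(\log K_i)/w_{m_i}$. By Proposition 3.4,
$$t\le\frac{80\log K_i}{w_{m_i}}+\frac U{K_i}+1\le4162\,U\le K_iU,$$
so the scan is checked at $t$.

Apply (1) with $\varepsilon^2=20(\log K_i)/t\le H_j^2/4$. The pair is promoted within $2t$ steps, except with probability at most $4K_i^{-5}$. By Proposition 3.4, these times sum over the lean tiers to $O(U+I)$. This is $O(U)$, because $U\ge(\log N-1)/2$.

**Step 5: Leaving a rich tier.** Suppose that the relevant pair enters a rich tier $i$. By (5), the number of its watches with $\gamma\le w_j$ is Poisson with mean at least $K_i/4$. If there are any, take the first in a fixed order, and let $j$ be its position.

Since $H_j\ge\sqrt\gamma$, the probability that any trial closes this watch is at most $\sum_{k\ge1}K_i^{-k}\le2/K_i$. The null watches are independent of the choice of $j$. By (6), their total length at $j$ exceeds $B_i$ with probability at most $K_i^{-2}$.

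Suppose that the chosen watch exists and neither failure occurs. The watch then stays open until its pair is promoted. By maximality, every step of tier $i$ until then serves either the relevant pair or a null watch at position $j$. The latter happens at most $B_i$ times, so the pair is promoted within $2B_i$ steps of tier $i$. By (3) and $u_i\ge1/2$, the total number of elapsed steps is at most
$$2^{i+3}B_i\le2^{i+4}K_i^4\Lambda u_i\le\frac{16K^{11}\Lambda U}{K_i}.$$
These times sum over the rich tiers to $O(\Lambda U)$.

**Step 6: Conclusion.** The failure probabilities in tier $i$ total at most $12/K_i$. So, except with probability $1/N+24/K$, the relevant pair reaches the final tier within $C_1\Lambda U$ steps, for an absolute constant $C_1$.

The third document used in the last comparisons is then a distractor. Apply (1) with $\varepsilon=H_1/2$. By Proposition 3.4, the wrong member is returned with probability at most $8e^{-Uw_1/16}\le8(e/N)^{1/16}$.

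For large $N_0$, the total error is below $0.1$. The number of rounds is $O(\Lambda U)=O_\kappa(T\log(2+D))$. ∎

### A.5 Proof of Proposition 4.1 (GP-Belief)

Only the document at position 1 changes its log-odds, by $+\log3$ if it is cited and by $-\log3$ otherwise. The documents therefore take turns at position 1 in cyclic order. A turn ends when the log-odds first fall one increment below their value at the start of the turn. A turn of the relevant document has mean length $1/(1-2\cdot0.45)=10$.

Couple all values of $\theta$ using two independent i.i.d. sequences: lengths $e_1,e_2,\dots$ for distractor turns and lengths $f_1,f_2,\dots$ for relevant turns. When $\theta=d$, its $k$-th turn starts after
$$x_{d,k}=\sum_{a=1}^{d-1+(k-1)(N-1)}e_a+\sum_{a=1}^{k-1}f_a$$
rounds. Every length is at least 1, so these times are strictly increasing in the lexicographic order of $(k,d)$. Hence $\sum_{d,k}\Pr(x_{d,k}=x)\le1$ for each $x$.

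The output after $t$ rounds is correct exactly when $x_{\theta,k}\le t<x_{\theta,k}+f_k$ for some $k$. Since $f_k$ is independent of $x_{d,k}$, the success probability is
$$\frac1N\sum_{x=0}^t\sum_{d,k}\Pr(x_{d,k}=x)\Pr(f_1>t-x)\le\frac{\mathbb Ef_1}N=\frac{10}N.$$

The true drift at position 1 exceeds $0.093$, and the supplied drift is $\frac12\log3<0.55$. So $A=6$ suffices. The profile is $(16/3)$-ranked.

Finally, test all documents in one queue at position 1, as in Step 2 of §A.2, with thresholds $1/100$ and $100N$. Returning the first accepted document shows that $T^*=O(N)$. Theorem 3.3 with $A=6$ and $T=O(N)$ gives the claim about Sluice. ∎
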